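\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\IA}{\mathcal{I}_{\mathcal{A}}}
\newcommand{\FA}{\mathcal{F}_{\mathcal{A}}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Random Faces of Marginal Polytopes, Connectivity, and Code Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

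\begin{abstract}
We study when $m$ uniformly random vertices span a face of the marginal polytope of a binary hierarchical model with $N$ variables and interactions of bounded order. They span a simplex face with high probability if every separation of the hypergraph along at most $(\log N)^C$ variables is crossed by at least $m(\log N)^C$ interactions. Up to the powers of the logarithm in its two parameters, this condition is also necessary. For every model of bounded order we determine, up to a power of $\log N$, how many uniform samples the maximum likelihood estimate needs in order to exist: it is the largest distance of the linear code of an induced submodel.
\end{abstract}

\maketitle

\section{Introduction}

The faces of a marginal polytope are the supports of the distributions in the closure of a hierarchical model \cite{RKA}. They also decide whether a sample has a maximum likelihood estimate \cite{EFRS}. For large models the face lattice cannot be computed, and one resorts to approximating a single face \cite{WRM}.

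Kahle, Wenzel, and Ay \cite{KWA} realized the marginal polytope of a binary model as the convex hull of a linear code, with the aim of understanding this closure. Their tables show that the face lattice begins like that of a simplex. Kahle \cite{Kah} proved that any $2^k-1$ vertices span a face if all interactions of order $k$ are present. This number is optimal for the $k$-interaction model, and it does not grow with the number $N$ of variables.

Our subject is the behavior of \emph{most} sets of $m$ vertices, as in the work of Donoho and Tanner on random polytopes \cite{DT}. We allow an arbitrary hypergraph whose members have at most $k$ elements, for fixed $k$ and large $N$. Split the variables into two sides and a separator, and count the interactions that meet both sides. Our main result says that almost all $m$-sets span a simplex face if this count is at least $m(\log N)^C$ whenever the separator has at most $(\log N)^C$ elements. Here $C$ depends only on $k$. Conversely, for large $m$ almost no $m$-set does so if the count is below $m/30$ for a separator with at most $\log_2(m/2)$ elements. No symmetry or expansion is assumed.

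When the hypergraph has no bottleneck, the threshold is the distance of the code, up to a power of $\log N$. For every model of order at most $k$, the largest such distance among the induced submodels gives, to the same precision, the number of uniform samples needed for the maximum likelihood estimate to exist.

The earlier results known to us concern special models. Bogdan, Bosy, and Skalski \cite{BBS} study the existence of the estimate for families spanned by Walsh functions, and find sharp thresholds for the independence model and the saturated model. Luh \cite{Luh} shows that about $\sqrt{2N}$ random cuts of the complete graph span a simplex face of the elliptope, and hence of the cut polytope. For the complete $k$-interaction model, $N^{k-1}$ is known as the order of the capacity of an associative memory \cite{New}. That notion asks for local minima of an energy near the sample, while a face asks for exact global minima. For Gaussian graphical models, the existence of the estimate is tied to the rigidity of graphs \cite{GS}. Our main result can be read as a discrete counterpart of Vill\'anyi's theorem that highly connected graphs are globally rigid \cite{Vil}.

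Section \ref{sec:prelim} fixes the notation. Section \ref{sec:code} relates the code to the hypergraph and proves the upper bounds on both thresholds. In Section \ref{sec:interp} we construct local inequalities, and in Section \ref{sec:stars} we show that suitable sums of them are valid. Section \ref{sec:main} iterates this construction and contains the main theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hierarchical Models and Their Polytopes}
We use the notation of \cite{KWA}. Let $\X=\{0,1\}^N$. A \emph{hypergraph} $\A$ is a family of non-empty subsets of $[N]$ that contains all singletons and all non-empty subsets of its members. Its \emph{order} is the largest size of a member. The \emph{degree} of $v\in[N]$ is the number of members containing $v$. For $V\subseteq[N]$ we put $\A_V=\{A\in\A:A\subseteq V\}$.

Subsets of $[N]$ are identified with vectors in $\F^N$, whose addition is written $\oplus$. The characters are $e_A(x)=(-1)^{|A\cap\supp(x)|}$, and we write $e_v$ for $e_{\{v\}}$. The \emph{interaction space} $\IA$ is spanned by the constants and the $e_A$ with $A\in\A$. The \emph{hierarchical model} $\mathcal{E}_\A$ consists of the distributions proportional to $\exp(f)$ with $f\in\IA$. The vectors
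\[
f_\A(x)=\bigl(\tfrac12(1-e_A(x))\bigr)_{A\in\A},\qquad x\in\X,
\]
form a linear code. They are the vertices of the \emph{marginal polytope} $\FA$. Its faces correspond to the zero sets of the non-negative functions in $\IA$.

\subsection{The Face of a Sample}
Throughout, $x^1,\dots,x^m$ are independent and uniform in $\X$. Let $\Y\subseteq\X$ index the vertices of the smallest face that contains all $f_\A(x^j)$. The maximum likelihood estimate exists if and only if $\Y=\X$ \cite{EFRS,BBS}.

We say that the sample \emph{spans a simplex face} if $\Y=\{x^1,\dots,x^m\}$ and the $m$ vectors $f_\A(x^j)$ are affinely independent. Then every distribution on the sample lies in the closure of $\mathcal{E}_\A$ \cite[Lemma 7]{Mon}, and no other distribution on $\X$ has the same $\A$-marginals.

The barycenter of the sample lies in the relative interior of its face. It is therefore a convex combination of all vertices of that face with positive weights. This gives the principle that we use to shrink $\Y$:
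\begin{equation}\label{eq:principle}
f\in\IA,\quad f(x^1)=\dots=f(x^m)=0,\quad f\ge0\text{ on }\Y
\quad\Longrightarrow\quad f=0\text{ on }\Y .
\end{equation}

\begin{defn}
A configuration $y$ \emph{fits} a subspace $W\subseteq\F^N$ with \emph{label} $j$ if $e_F(y)=e_F(x^j)$ for all $F\in W$. The subspace is \emph{locked} if every $y\in\Y$ fits it with some label. For a set $U\subseteq[N]$, these words refer to the subspace $\F^U$.

A locked set $U$ is \emph{rigid} if for every $a\in\mathbb{R}^m$ there is an $h\in\IA$ with $h(y)=a_j$ whenever $y\in\Y$ fits $U$ with label $j$.
\end{defn}

A locked set that contains a rigid set is again rigid.

\subsection{Conventions}
We fix $k\ge2$, assume that $\A$ has order at most $k$, and let $N$ be large in terms of $k$. Put $L=\lceil\ln N\rceil$. Sections \ref{sec:interp} to \ref{sec:main} use the parameters
\begin{gather*}
\eta=L^{-1},\quad q=2L,\quad \varepsilon=L^{-3},\quad \Lambda=L^4,\quad b=4\Lambda/\varepsilon,\quad \kappa=L^{12},\\
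\rho=1/(8\kappa),\quad s=2\kappa\Lambda\rho^{-k},\quad D=mL^{C_1},\quad \lambda=DL^{C_2},
\end{gather*}
where the integers $C_1,C_2$ are large in terms of $k$. In these sections $\lambda\le|\A|$, so that $m\le N^k$.

An event is \emph{likely} if, for each fixed $a$, it fails with probability at most $N^{-a}$ once $N$ is large in terms of $k$ and $a$. An intersection of $N^{O(1)}$ likely events is likely. For example, it is likely that the sample points differ pairwise on a given set of $\Lambda$ variables.

\section{Separations and the Distance of the Code}\label{sec:code}

The distance of the code was given in \cite{KWA} for the $k$-interaction model. In general it has the following description.

\begin{prop}\label{prop:distance}
The distance $d(\A)$ of the code $f_\A(\X)$ is the minimal degree of $\A$.
\end{prop}
\begin{proof}
Let $v\in\supp(x)$. For every $A\in\A$ containing $v$, exactly one of $A$ and $A\setminus\{v\}$ meets $\supp(x)$ in an odd number of elements, and that set lies in $\A$. So the weight of $f_\A(x)$ is at least the degree of $v$. Equality holds if $\supp(x)=\{v\}$.
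\end{proof}

\begin{defn}
The \emph{hereditary distance} of $\A$ is
\[
d^*(\A)=\max_{\emptyset\ne V\subseteq[N]}d(\A_V),
\]
where $\A_V$ is regarded as a hypergraph on $V$. A \emph{separation} is a partition $(U_1,S,U_2)$ of the variables with $U_1,U_2\neq\emptyset$. A member of $\A$ \emph{crosses} it if it meets both $U_1$ and $U_2$. The hypergraph is \emph{$(r,n)$-connected} if every separation with $|S|\le r$ is crossed by at least $n$ members.
\end{defn}

By Proposition \ref{prop:distance}, $d^*(\A)$ is the degeneracy of the hypergraph. It is found by repeatedly deleting a variable of minimal degree. Both notions bound the size of a random face. The first proof adapts an argument of Cover \cite{Cov}.

\begin{prop}\label{prop:upperface}
If $\A$ is not $(\log_2(m/2),m/30)$-connected, then the sample spans a simplex face with probability at most $1/N+2e^{-c_0m}$, where $c_0>0$ is absolute.
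\end{prop}
\begin{proof}
We may assume $m\le|\A|+1\le N^k+1$. Let $(U_1,S,U_2)$ be a separation with $2^{|S|}\le m/2$ that is crossed by $n<m/30$ members. Condition on the restrictions of the sample to $S$, and choose at least $m/4$ disjoint pairs $x,x'$ of sample points that agree on $S$. Exchanging the $U_2$-parts of a pair gives configurations $y,y'$. The vector
\[
z=\bigl(e_A(y)+e_A(y')-e_A(x)-e_A(x')\bigr)_{A\in\A}
\]
is supported on the $n$ crossing members.

Call a pair \emph{proper} if $x$ and $x'$ differ both on $U_1$ and on $U_2$. This has probability at least $0.49$. Hence the number $M$ of proper pairs is at least $m/10$, except with probability $e^{-c_0m}$. Except with probability $m^32^{-N}\le1/N$, no configuration $y$ from a proper pair belongs to the sample. If moreover the sample is the zero set of a non-negative $f\in\IA$, then the coefficient vector of $f$ has positive inner product with the $M$ vectors $z$.

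Exchanging the $U_2$-parts of one pair preserves the distribution of the sample and properness, and it replaces $z$ by $-z$. So the $M$ vectors carry independent uniform signs. Since $M$ hyperplanes cut $\mathbb{R}^n$ into at most $\sum_{i\le n}\binom Mi$ regions, the vectors lie in an open half-space with probability at most $2^{-M}\sum_{i\le M/3}\binom Mi\le e^{-M/18}$.
\end{proof}

\begin{prop}\label{prop:uppermle}
There is a constant $C=C(k)$ such that $m\ge C(d^*(\A)+L)$ implies $\Y=\X$ with probability at least $1-1/N$.
\end{prop}
\begin{proof}
Number the variables so that each $v$ has degree at most $d^*(\A)$ in $\A_{\{v,\dots,N\}}$. Let $\mathcal{H}_v$ be spanned by the $e_A$ with $A\in\A$ and $\min A=v$. A non-zero $h\in\mathcal{H}_v$ is $e_v$ times a polynomial of degree less than $k$ in the other variables. Therefore $h>0$ on a fraction at least $2^{-k}$ of $\X$.

The sets $\{h>0\}$ form a class of VC dimension at most $d^*(\A)$. By the net theorem \cite{BEHW}, a sample of size $O(\alpha^{-1}(d\log(2/\alpha)+\log(1/\delta)))$ meets all sets of measure at least $\alpha$ in a class of dimension $d$, with probability at least $1-\delta$. So with probability at least $1-1/N$, every non-zero function in every $\mathcal{H}_v$ is positive at some sample point.

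Now let $f\in\IA$ be non-negative, non-constant, and zero on the sample. Let $v$ be the first variable on which $f$ depends, and $h\ne0$ the component of $f$ in $\mathcal{H}_v$. Flipping the bit $v$ of $x^j$ gives a configuration at which $f$ equals $-2h(x^j)$. This is negative for some $j$, a contradiction.
\end{proof}

\section{Interpolation in Interaction Spaces}\label{sec:interp}

We need two standard inequalities. A polynomial $f$ of degree at most $k$ on $\X$ satisfies
\[
\Pr(|f|>t\|f\|_2)\le\exp(-kt^{2/k}/(2e))\qquad\text{for }t\ge(2e)^{k/2}
\]
\cite[Theorem 9.23]{OD}. Hence $|f|\le L^k\|f\|_2$ is likely at a random point. If $M_i$ are independent positive semidefinite $n\times n$ matrices of norm at most $R$, then
\[
\Pr\Bigl(\Bigl\|\sum M_i\Bigr\|\ge u\Bigr)\le n2^{-u/R}\qquad\text{for }u\ge6\Bigl\|\sum\E M_i\Bigr\|,
\]
by the matrix Chernoff inequality \cite{Tro}. Hence $\|\sum M_i\|\le6\|\sum\E M_i\|+RL^2$ is likely if $n\le N^{O(1)}$.

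In this section $\K$ is a fixed family of $n\ge D$ subsets of $[N]$, each of size at most $k$. We consider the unit vectors
\[
\varphi(x)=n^{-1/2}(e_F(x))_{F\in\K},\qquad\varphi_j=\varphi(x^j).
\]

\begin{prop}\label{prop:gram}
The following event is likely. The Gram matrix of the $\varphi_j$ is within $1/L$ of the identity in operator norm, and the dual basis $\varphi_j^*$ of their span satisfies $n\varphi_j^*(F)\varphi_j(F)=1+O(1/L)$ for all $j$ and $F$.
\end{prop}
\begin{proof}
For $P\subseteq[m]$, let $\Phi_P$ have the rows $\varphi_j$, $j\in P$. Since $\E\varphi_j\varphi_j^T$ is $1/n$ times the identity, $\|\Phi_P\|^2\le2L^2$ is likely.

Let $Q$ be disjoint from $P$, and condition on $\Phi_P$. The vectors $\Phi_P\varphi_l$, $l\in Q$, are independent, with second moment matrix $\Phi_P\Phi_P^T/n$. It is likely that their squared norms are at most $mL^{2k}/n$. Replacing a longer vector by zero only decreases the second moment matrix. Thus $\|\Phi_P\Phi_Q^T\|^2\le2mL^{2k+2}/n$ is likely. Repeated halving of $[m]$ writes the off-diagonal part of the Gram matrix as a sum of $O(L)$ block diagonal matrices, whose blocks are built from such products. This proves the first assertion.

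Let $\Pi$ be the orthogonal projection onto the span of the $\varphi_l$ with $l\ne j$. Then
\[
\varphi_j^*=(\varphi_j-\Pi\varphi_j)/\|\varphi_j-\Pi\varphi_j\|^2 .
\]
By the first assertion, the denominator is $1+O(1/L)$ and each row of $\Pi$ has squared norm at most $2m/n$. Given the other sample points, $(\Pi\varphi_j)(F)$ is a polynomial of degree at most $k$ in $x^j$, whose $L_2$-norm is $n^{-1/2}$ times the norm of that row. So $\sqrt n\,|(\Pi\varphi_j)(F)|\le L^k\sqrt{2m/n}\le1/L$ is likely.
\end{proof}

We call $\K$ \emph{regular} when this event occurs. The characters of a regular family interpolate arbitrary values on the sample.

\begin{prop}\label{prop:absorb}
If $W$ is locked and a coset $F\oplus W$ contains a regular family $\K\subseteq\A$, then the span of $W$ and $F$ is locked.
\end{prop}
\begin{proof}
Choose $h$ in the span of the characters of $\K$ with $h=1$ on the sample. If $y\in\Y$ fits $W$ with label $j$, then $h(y)=e_F(y\oplus x^j)=\pm1$. Now apply \eqref{eq:principle} to $1-h$.
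\end{proof}

For signs $\xi\in\{\pm1\}^m$, the interpolant of least norm is
\begin{equation}\label{eq:h}
h_\xi(y)=\sum_j\xi_j\langle\varphi_j^*,\varphi(y)\rangle .
\end{equation}
In the theory of associative memories this is the projection rule \cite{PGD}. Let $\beta(y)$ be the least fraction of coordinates in which $\varphi(y)$ differs from one of the vectors $\pm\varphi_j$.

\begin{prop}\label{prop:mgf}
There are absolute constants $0<c\le\theta\le1/4$ with the following property. Fix a sample for which $\K$ is regular, and let $\xi$ be uniform. Then for every $y$,
\[
\E_\xi\exp\bigl(\theta(|h_\xi(y)|-1)\bigr)\le e^{-c\beta(y)} .
\]
\end{prop}
\begin{proof}
Write $\beta=\beta(y)$, $a_j=\langle\varphi_j^*,\varphi(y)\rangle$, and $H=\sum\xi_ja_j$. It suffices to show that $|H|-1$ has mean at most $-c_1\beta$ and subgaussian norm $O(\sqrt\beta)$, with absolute constants. Put $\beta_0=10^{-3}$.

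Let $\beta\le\beta_0$. After a change of sign, $\|\varphi(y)-\varphi_i\|^2=4\beta$ for some $i$. Regularity gives
\[
a_i=1-(2+o(1))\beta,\qquad\sum_{j\ne i}a_j^2\le5\beta .
\]
With $R=\xi_i\sum_{j\ne i}\xi_ja_j$ we have $|H|=|a_i+R|$, which gives the bound on the subgaussian norm. Since $a_i\ge1/2$, we have $|a_i+R|\le a_i+R+16R^4$. Hence $\E|H|\le a_i+1200\beta^2\le1-\beta/2$.

Let $\beta>\beta_0$. Then $w=\sum a_j^2\le1+o(1)$ and $\max|a_j|\le1-\beta_0$. It remains to bound $\E|H|$ away from $1$. This is clear if $w\le1-\beta_0$. Otherwise
\[
\Var(H^2)=2\Bigl(w^2-\sum a_j^4\Bigr)\ge2w\bigl(w-(1-\beta_0)^2\bigr)\ge\beta_0 .
\]
As the sixth moment of $H$ is bounded, the Cauchy--Schwarz inequality gives
\[
\Var(H^2)\le\E\bigl[(|H|-\E|H|)^2(|H|+\E|H|)^2\bigr]=O\bigl(\sqrt{\Var|H|}\bigr).
\]
So $\Var|H|$ is bounded below, and $(\E|H|)^2=w-\Var|H|$ is bounded away from $1$.
\end{proof}

\section{Star Systems}\label{sec:stars}

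Suppose that $v$ lies in no member of $\K$, that $F\cup\{v\}\in\A$ for all $F\in\K$, and that $\xi_j=e_v(x^j)$. Then $1-e_vh_\xi$ lies in $\IA$ and vanishes on the sample. By Proposition \ref{prop:mgf} it is non-negative on average. We will add such functions over many variables $v$. The difficulty comes from configurations that follow different sample points in different parts of the hypergraph, since these pay only along the boundaries between the parts.

\begin{defn}
A \emph{star system} consists of a set $I\subseteq[N]$, of pairwise disjoint \emph{blocks} $U\subseteq[N]$ with $|U\cap I|\ge\Lambda$, and of \emph{centers} $v\notin I$. Each center has a family $\Lk_v$ of non-empty sets $F\subseteq I$ with $F\cup\{v\}\in\A$, and is of one of two kinds.
\begin{itemize}
\item A \emph{bound} center lies in a block and has $|\Lk_v|\le D$.
\item A \emph{free} center lies in no block and has $|\Lk_v|\ge2D$. Its shadow $\partial\Lk_v=\{F\setminus\{w\}:w\in F\in\Lk_v\}$ has at most $|\Lk_v|/b$ members.
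\end{itemize}
A \emph{frame} is a subspace $G\subseteq\F^I$ together with a set $\T(G)$ of blocks, such that $\F^{U\cap I}\subseteq G$ for $U\in\T(G)$. Its \emph{size} is
\[
\sigma(G)=\dim G-\sum_{U\in\T(G)}(|U\cap I|-\Lambda).
\]
The \emph{gain} of a frame $G\ne0$ is $\gamma(G)=\sum_v\gamma_v(G)$. For a free center, $\gamma_v(G)$ is the $q$-th power of the largest fraction of $\Lk_v$ in one coset of $G$. For a bound center, $\gamma_v(G)$ is $|\Lk_v\cap G|/D$ if its block is in $\T(G)$, and zero otherwise. All gains of the frame $0$ are zero. The system is \emph{dense} if $\gamma(G)\ge\kappa\sigma(G)$ for some frame $G\ne0$.
\end{defn}

Non-zero frames have sizes between $1$ and $N$. For the rest of the section we fix a dense system and a non-zero frame $W$ that maximizes $\gamma/\sigma^{1+\eta}$. This is the usual way to find an expander inside a graph; compare \cite{KS}. Write $\sigma=\sigma(W)$ and $\mu=\gamma(W)/\sigma$. Then $\mu\ge\kappa/e$, and every frame satisfies
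\begin{equation}\label{eq:psi}
\gamma(G)\le\Psi(\sigma(G)),\qquad\text{where }\Psi(r)=\mu r(r/\sigma)^\eta .
\end{equation}

A free center is \emph{active} if more than half of $\Lk_v$ lies in one coset of $W$, and we call this part $\K_v$. A bound center is \emph{active} if its block is in $\T(W)$, and then $\K_v=\Lk_v\cap W$. The inactive centers contribute at most $N2^{-q}\le1$ to $\gamma(W)$. From now on, centers are active and blocks belong to $\T(W)$. None of these objects depends on the sample.

A \emph{state} is a configuration on $I$ that fits $U\cap I$ for every block $U$. We identify two configurations if all $e_F$ with $F\in W$ agree on them. A state $y$ gives a label to each block. It also gives a label $j$ and a \emph{defect} $\beta_v$ to each center, as follows. Ties are broken by a fixed rule.
\begin{itemize}
\item For a free center, choose $j$ and a sign so that $e_F(y\oplus x^j)$ has this sign for as many $F\in\K_v$ as possible. The other members of $\K_v$ are \emph{bad}, and $\beta_v$ is their fraction.
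\item A bound center has the label $j$ of its block. A set $F\in\K_v$ is \emph{bad} if $e_F(y\oplus x^j)=-1$, and $D\beta_v$ is the number of bad sets.
\end{itemize}
The total defect is $B(y)=\sum_v\beta_v$. The next proposition is the main step. Its proof combines random sampling in a matroid, as in \cite{Kar,KPS}, with short approximate descriptions of vertex sets, in the manner of Sapozhenko \cite{Sap}.

\begin{prop}\label{prop:count}
Let $c$ be as in Proposition \ref{prop:mgf}. The expectation of $\sum_ye^{-cB(y)}$, summed over the states that do not fit $W$, is at most $N^{O(1)}\exp(-L^{3/2})$.
\end{prop}
\begin{proof}
In the first three steps we fix the sample and a state $y$. We construct frames $G_j\subseteq W$ that have a short description, such that $y$ fits $G_j$ with label $j$.

\textbf{Step 1: Sets of variables.} For each label $j$, let $\T_j$ be the set of blocks with this label. Start with $P_j=\bigcup_{U\in\T_j}U\cap I$ and the frame $G_j=\F^{P_j}$ with blocks $\T_j$.

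For a free center $v$ with label $j$ and a set $E\in\partial\Lk_v$, consider the variables $w\notin P_j\cup E$ with $E\cup\{w\}\in\K_v$. Let $M'$ contain those for which this set is bad, and $M$ the others. If
\[
|M|\ge\Lambda(1+|M'|),
\]
we make a \emph{move}: we add $M$ to $P_j$ and all two-element subsets of $M$ to the subspace $G_j$. These vectors are sums of two members of $\K_v$ that are not bad. So $G_j$ stays in $W$, and $y$ still fits it with label $j$. We continue until no move is possible.

Let $r_j$ be the size of the frame $\F^{P_j}$ with blocks $\T_j$. Either $r_j=0$ or $r_j\ge\Lambda$. We record each block by a symbol $(U,j)$, and each move by a symbol $(v,E,j)$ followed by the elements of $M'$. This record determines $P_j$ and $G_j$, and it has at most $r_j/\Lambda$ symbols. The codimension of $G_j$ in $\F^{P_j}$ is the number of moves, which is also at most $r_j/\Lambda$.

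Say that $j$ \emph{covers} a free center $v$ if all but a fraction $\varepsilon$ of the sets in $\K_v$ are contained in $P_j$. This does not require $v$ to have label $j$. If it does, we sum the final inequalities $|M|<\Lambda(1+|M'|)$ over $E$. We find that the fraction of $\K_v$ not contained in $P_j$ is at most
\[
2\Lambda/b+(k\Lambda+1)\beta_v\le\varepsilon/2+2k\Lambda\beta_v .
\]
Thus at most $4k\Lambda B(y)/\varepsilon$ free centers are not covered by their own label. We call these centers \emph{stray}.

\textbf{Step 2: Tests.} A bound center $v$ has one \emph{test} for each $F\in\K_v$, with vector $F$ and weight $1/D$. A free center has one test for each ordered pair $F,F'\in\K_v$, with vector $F\oplus F'$ and weight $q/|\K_v|^2$. All these vectors lie in $W$. For any frame $G$, which must include the block of $v$ if $v$ is bound, we have
\begin{equation}\label{eq:tests}
\gamma_v(G)\ge\gamma_v(W)-(\text{weight of the tests of $v$ outside }G).
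\end{equation}
For a bound center this is clear. For a free center, suppose that a fraction $\pi$ of the tests lies outside $G$. Then some coset of $G$ contains a fraction at least $1-\pi$ of $\K_v$, and $(1-\pi)^q\ge1-q\pi$. For $G=0$ the right side is negative.

A test with vector $F$ is \emph{valid for $j$} if $e_F(y\oplus x^j)=1$. Put $B'=L^9B(y)+1$. By Step 1, $B'$ bounds the sum of three quantities: the gain of the inactive centers in $W$, the weight of all tests of stray centers, and the weight of the other tests that are not valid for the label of their center.

Let $\Omega$ be a Poisson process of tests, independent of the sample. It runs for time $\tau=30L/\mu$, and each test arrives at a rate equal to its weight.

\emph{Claim.} Let $G^0$ be a frame, $\mathcal{Q}$ a set of tests, and $a\ge0$. Suppose that for every frame $G\supseteq G^0$ with the same blocks, the tests of $\mathcal{Q}$ outside $G$ have weight at least $a-\gamma(G)$. Then, with probability at least $1-N^{-3}$, the span of $G^0$ and $\Omega\cap\mathcal{Q}$ has size at least $\Psi^{-1}(a)-1/2$, provided that $a\le\gamma(W)$.

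To see this, put $r=\Psi^{-1}(a)\le\sigma$. We may assume $r>1/2$, so that $(r/\sigma)^\eta\ge1/3$. Let $G$ be the current span and $\Delta=\max(0,\lceil r-1/2\rceil-\sigma(G))$. If $\Delta>0$, then by \eqref{eq:psi} the integer $\Delta$ drops by one at rate at least
\[
a-\gamma(G)\ge\mu(r-\sigma(G))/3\ge\mu\Delta/6 .
\]
Its final expectation is at most $Ne^{-\mu\tau/6}\le N^{-4}$. This proves the claim.

\textbf{Step 3: Frames and words.} Let $\mathcal{Q}_j$ consist of the tests that belong to bound centers with label $j$ and are valid for $j$. Let $a_j$ be the weight of $\mathcal{Q}_j$ plus the sum of $\gamma_v(W)$ over the free centers covered by $j$. Then
\begin{equation}\label{eq:sum}
\sum_ja_j\ge\mu\sigma-B'.
\end{equation}
Put $u_j=\max\{r_j,\Psi^{-1}((1-q\varepsilon)a_j)\}$. If $r_j=0$, then $a_j=u_j=0$. So $u_j$ is zero or at least $\Lambda$, and it is non-zero for at most $N$ labels. Since $q\varepsilon=o(\eta)$, we have
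\begin{equation}\label{eq:margin}
a_j\le(1-\eta/6)\mu u_j\qquad\text{whenever }u_j\le0.8\sigma .
\end{equation}

Add the vectors of $\Omega\cap\mathcal{Q}_j$ to $G_j$. In a frame that contains $\F^{P_j}$, a center covered by $j$ has gain at least $(1-q\varepsilon)\gamma_v(W)$. So the claim applies to $G^0=\F^{P_j}$ with blocks $\T_j$, to $\mathcal{Q}_j$, and to $a=(1-q\varepsilon)a_j$. Its conclusion gives, for $u_j\neq0$,
\begin{equation}\label{eq:Gj}
\sigma(G_j)\ge u_j-1/2-r_j/\Lambda\ge(1-2/\Lambda)u_j .
\end{equation}
Choose $i$ with $u_i$ maximal, and put $u=\sum_{j\ne i}u_j$.

\emph{Case 1: $u\ge\sigma/4$.} Put $z=u+u_i$. We have $\sigma\le(1-\eta/6)z+B'/\mu$. For $u_i\le0.8\sigma$ this follows from \eqref{eq:sum} and \eqref{eq:margin}, and otherwise from $z\ge1.05\sigma$. We form a word from a symbol for the case, the records of all labels, and a list of \emph{exceptions}. The exceptions are the tests of bound centers in $\Omega$ that are not valid for the label of their center.

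\emph{Case 2: $u<\sigma/4$.} Put $z=u$. The record of the label $i$ may now be too long, so we define $G_i$ anew. Let $\mathcal{C}$ consist of the bound centers with label $i$ and of the free centers that are covered by no $j\ne i$. Let $\mathcal{Q}$ be the set of their tests that are valid for $i$. Let $G_i$ have the blocks $\T_i$, and let it be spanned by $\Omega\cap\mathcal{Q}$ and the spaces $\F^{U\cap I}$, $U\in\T_i$.

A center in $\mathcal{C}$ has label $i$ or is stray. By \eqref{eq:tests} and the definition of $B'$, the claim applies with $a=\mu\sigma-\sum_{j\ne i}a_j-B'$ if this is non-negative. Since $\Psi^{-1}(a)\ge a/\mu$, it gives with \eqref{eq:margin}
\[
\sigma(G_i)\ge\sigma-(1-\eta/6)z-B'/\mu-1/2 .
\]
For negative $a$ this inequality is trivial. We form a word from a symbol for the case and for $i$, the records of the labels $j\ne i$, and the exceptions. These now also include the tests of $\mathcal{C}$ in $\Omega$ that are not valid for $i$. Note that the records of the labels $j\ne i$ determine $\T_i$ and $\mathcal{C}$.

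In both cases, the word and $\Omega$ determine all frames $G_j$ without reference to the sample or to $y$. The expected number of exceptions is at most $\tau B'$. Hence, with probability at least $1/2$ over $\Omega$, all applications of the claim succeed and the word $\omega$ satisfies
\begin{equation}\label{eq:word}
|\omega|\le1+\ell,\qquad\sum_j\sigma(G_j)-\sigma\ge\frac{\eta z}{7}-\frac{B'}{\mu}-\frac12,
\qquad\text{where }\ell=\frac z\Lambda+4\tau B'.
\end{equation}

\textbf{Step 4: Summation.} Suppose that \eqref{eq:word} holds with $\ell<1$. Then $z=0$, we are in Case 2, all blocks have label $i$, and $\sigma(G_i)>\sigma-1$. So $G_i=W$, and $y$ fits $W$.

If $y$ does not fit $W$, we therefore have $\ell\ge1$. Now $\eta z=L^3z/\Lambda$, and $\mu\ge L^{12}/e$ gives $\tau B'=O(L^{-2}B(y)+L^{-11})$. It follows from \eqref{eq:word} that, for an absolute constant $c_2>0$,
\[
cB(y)+\Bigl(\sum_j\sigma(G_j)-\sigma\Bigr)\ln2\ \ge\ c_2L^2\ell-2\ \ge\ L^{3/2}|\omega| .
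\]
Every block belongs to exactly one $G_j$, so $\sum_j\sigma(G_j)-\sigma=\sum_j\dim G_j-\dim W$. Thus
\begin{equation}\label{eq:weight}
e^{-cB(y)}\le e^{-L^{3/2}|\omega|}\,2^{\sum_j\dim G_j-\dim W}.
\end{equation}

Finally we let the sample be random. Fix $\Omega$ and a word that describes subspaces $G_j\subseteq W$. Up to our identification there are $2^{\dim W}$ configurations. Each of them fits every $G_j$ with label $j$ with probability $2^{-\sum_j\dim G_j}$, because the sample points are independent. This cancels the power of two in \eqref{eq:weight}. Averaging over $\Omega$, we see that the expectation in the proposition is at most $2\sum_\omega\exp(-L^{3/2}|\omega|)$. The words are non-empty and the alphabet has $N^{O(1)}$ symbols, so the assertion follows.
\end{proof}

Let $U(W)$ be the union of the blocks in $\T(W)$ and the set of active free centers.

\begin{prop}\label{prop:lock}
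The following implication is likely: if all blocks are rigid, then $U(W)$ is rigid.
\end{prop}
\begin{proof}
Condition on the restriction of the sample to $I$. It is likely that the sample points differ pairwise on each set $U\cap I$, and that $\K_v$ is regular for each free center. For each bound center it is likely that the matrix $(e_F(x^l))_{l\in[m],F\in\K_v}$ has squared norm at most $2D$. To see this, enlarge $\K_v$ to $D$ sets and use Proposition \ref{prop:gram}. We assume these events. The sign vectors $\xi^v=(e_v(x^l))_l$ of the centers are still independent and uniform.

Fix a state $y$. For a free center, let $h_v$ be the function \eqref{eq:h} for $\K_v$ and $\xi^v$, and put $Z_v=|h_v(y)|-1$. This is well defined, since $\K_v$ lies in one coset of $W$. For a bound center with label $j$, put
\[
Z_v=-2\beta_v-2\sum_{l\ne j}\xi^v_j\xi^v_lt_l,\qquad t_l=\frac1D\sum_{F\text{ bad}}e_F(x^j\oplus x^l).
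\]
The norm bound gives $\sum_lt_l^2\le2\beta_v$, so $\E e^{\theta Z_v}\le\exp(-2\theta\beta_v+4\theta^2\beta_v)\le e^{-c\beta_v}$. For free centers the same bound is Proposition \ref{prop:mgf}. Hence $\sum_vZ_v\ge0$ has probability at most $e^{-cB(y)}$. By Proposition \ref{prop:count}, it is likely that $\sum_vZ_v<0$ for every state that does not fit $W$. For a state that fits $W$, all $Z_v$ vanish.

Now suppose that the blocks are rigid. Every $y\in\Y$ restricts to a state. For a bound center, let $j(v,y)$ be its label and
\[
H_v(y)=\frac1D\sum_{F\in\K_v}\sum_{l=1}^me_{F\cup\{v\}}(y\oplus x^l).
\]
Then $H_v\in\IA$. As $y$ agrees with $x^{j(v,y)}$ at $v$, we have $H_v(y)-H_v(x^{j(v,y)})=Z_v$. By rigidity, the function
\[
f(y)=\sum_{v\text{ free}}\bigl(1-e_v(y)h_v(y)\bigr)+\sum_{v\text{ bound}}\bigl(H_v(x^{j(v,y)})-H_v(y)\bigr)
\]
agrees on $\Y$ with an element of $\IA$. It vanishes on the sample, and $f(y)\ge-\sum_vZ_v\ge0$ on $\Y$. By \eqref{eq:principle} it vanishes on $\Y$. Therefore $W$ is locked.

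For each free center $v$, apply Proposition \ref{prop:absorb} to the regular families $\K_v$ and $\{F\cup\{v\}:F\in\K_v\}$. We obtain a locked subspace $W'\supseteq W$ that contains these families, and hence each $\{v\}$. The label of $y\in\Y$ on a block $U$ is determined on $U\cap I$, so it equals its label on $W'$. Thus $U(W)$ is locked. If there is a block, then $U(W)$ is rigid.

If there is no block, then $|U(W)|\ge\gamma(W)-1\ge\Lambda$. So it is likely that the sample points differ pairwise on $U(W)$, and then the labels on $U(W)$ and on $W'$ agree. Interpolation by the characters of one regular family $\K_v\subseteq W'$ shows that $U(W)$ is rigid.
\end{proof}

\section{Thresholds}\label{sec:main}

We first show that connectivity supplies dense star systems.

\begin{prop}\label{prop:dense}
Let $V\subseteq[N]$ satisfy $d(\A_V)\ge\lambda$. Let $\U$ be a family of $t$ disjoint subsets of $V$, each with more than $2s$ elements, and let $Z$ be the rest of $V$. Assume one of the following:
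\begin{enumerate}[(i)]
\item $t=0$;
\item $t=1$ and $|Z|\ge8\kappa\Lambda$;
\item $t\ge2$ and $\A_V$ is $(2s,\lambda)$-connected.
\end{enumerate}
Then there is a dense star system with blocks $\U$ and free centers in $Z$, in which the bound centers contribute at most $k\sigma(G)$ to the gain of any frame $G$ with exactly one block.
\end{prop}
\begin{proof}
Put each element of $V$ into $I$ independently with probability $\rho$.

\emph{Free centers.} Let $v\in Z$ and $\Lk=\{A\setminus\{v\}:v\in A\in\A_V\}$. This family is closed under subsets and has at least $\lambda$ members. Put $R=16k\rho^{-k}$ and $\Lk^T=\{F\setminus T:T\subseteq F\in\Lk\}\subseteq\Lk$. Choose $T$ to maximize $R^{|T|}|\Lk^T|$. Then $|\Lk^T|\ge\lambda R^{-k}$, and each variable lies in at most $|\Lk^T|/R$ members of $\Lk^T$.

The sum of $\rho^{-|F|}$ over the $F\in\Lk^T$ with $F\subseteq I$ has mean $|\Lk^T|$. Only intersecting pairs contribute to its variance, which is therefore at most $k\rho^{-k}|\Lk^T|^2/R=|\Lk^T|^2/16$. By Chebyshev's inequality, with probability at least $1/2$ we have $v\notin I$, and at least $\lambda\rho^kR^{-k}/2\ge2kb^kD$ members of $\Lk$ lie in $I$.

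In this case let $n_h$ count those members that have $h$ elements, and choose $h$ to maximize $n_hb^{-h}$. Then $n_h\ge2D$, $h\ge1$, and $n_{h-1}\le n_h/b$. We make $v$ a free center, with these $n_h$ sets as $\Lk_v$.

\emph{Bound centers.} They are used only in case (iii). For $U\in\U$, choose a maximal family of triples $(A,v,w)$ with $A\in\A_V$, $v\in A\cap U$, and $w\in A\setminus U$, in which each $A$ occurs at most once and each variable occurs at most $D$ times as $v$ or $w$.

There are at least $sD$ triples. Otherwise the set $S$ of variables that occur $D$ times has at most $2s$ elements. Then $(U\setminus S,S,V\setminus(U\cup S))$ is a separation, as there is a second block. By maximality every crossing member occurs in a triple. This contradicts $\lambda\ge sD$.

Whenever $A\setminus I=\{v\}$ for a triple, we make $v$ a bound center and put $A\setminus\{v\}$ into $\Lk_v$. This happens with probability at least $\rho^k$.

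Let $G$ be a frame whose only block is $U$. For the sets $A\setminus\{v\}$ that contribute to its gain, the vectors $A\setminus U$ span a space of dimension at most $\sigma(G)$. So their union has at most $k\sigma(G)$ elements. Each of these serves at most $D$ times as $w$, which gives the asserted bound.

\emph{Density.} Take $G=\F^I$ with all blocks. Its size $\Lambda t+|I\cap Z|$ has mean $\Lambda t+\rho|Z|$. Its gain has mean at least $|Z|/2$, and at least $|Z|/2+2\kappa\Lambda t$ in case (iii). In each case $\E(\gamma(G)-\kappa\sigma(G))\ge1$. The gain is at most $N$. By Chernoff's bound, the probability that $|U\cap I|<\Lambda$ for some block is at most $N^{-2}$. So a suitable set $I$ exists.
\end{proof}

The following procedure builds up a rigid set. It does not look at the sample.

\begin{alg}\label{alg:merge}
Let $|V|\ge2$, and let $\A_V$ be $(2s,\lambda)$-connected.

\noindent\textbf{Initialization:} $\U=\emptyset$.

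\noindent\textbf{Step:} Put $t=|\U|$ and $Z=V\setminus\bigcup\U$.
\begin{itemize}
\item If $t=1$ and $Z=\emptyset$, stop.
\item If $t=1$ and $0<|Z|<8\kappa\Lambda$, add one element of $Z$ to the block.
\item Otherwise, take a star system from Proposition \ref{prop:dense} and its frame $W$. Remove the blocks of $\T(W)$ from $\U$, and insert $U(W)$.
\end{itemize}
\end{alg}

The separations $(\{v\},\emptyset,V\setminus\{v\})$ show that $d(\A_V)\ge\lambda$, as Proposition \ref{prop:dense} requires.

\begin{prop}\label{prop:alg}
All blocks in Algorithm \ref{alg:merge} have more than $2s$ elements. The algorithm stops after at most $N$ steps, and it is likely that all its blocks are rigid.
\end{prop}
\begin{proof}
We check that each step decreases $t+|Z|$ and preserves the bound on the size. This is clear for a step of the second kind. Consider a step of the third kind.

If $\T(W)$ has at least two blocks, there is nothing to prove. If it has one block, then there is an active free center, since otherwise $\gamma(W)\le k\sigma+1<\mu\sigma$.

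If it has no block, then $|U(W)|\ge\mu\sigma-1\ge\sigma=\dim W$. A family $\K_v$ spans a space of dimension at most $\sigma+1$, so its union has at most $k(\sigma+1)$ elements. Hence $D\le(k(\sigma+1)+1)^k$. For large $C_1$ this gives $|U(W)|\ge\sigma>2s$.

For steps of the third kind, Proposition \ref{prop:lock} shows that rigidity is likely to be preserved. In a step of the second kind, let $v$ be added to the block $U$. The members of $\A_V$ that contain $v$ have at most $|Z|^k$ different intersections with $Z$. So they have at least $\lambda|Z|^{-k}\ge D$ different intersections $F$ with $U$. The sets $F\cup\{v\}$ lie in $\A$ and in the coset $\{v\}\oplus\F^U$. By Propositions \ref{prop:gram} and \ref{prop:absorb}, it is likely that $U\cup\{v\}$ is rigid if $U$ is.
\end{proof}

We arrive at the main result.

\begin{thm}\label{thm:face}
For every $k\ge2$ there is a constant $C$ such that the following holds for all $N\ge C$, all $m\ge1$, and all hypergraphs $\A$ on $[N]$ of order at most $k$. Let $p$ be the probability that $m$ independent uniform vertices span a simplex face of $\FA$, and let $L=\lceil\ln N\rceil$.
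\begin{enumerate}[(i)]
\item If $\A$ is $(L^C,mL^C)$-connected, then $p\ge1-1/N$.
\item If $\A$ is not $(\log_2(m/2),m/30)$-connected, then $p\le1/N+2e^{-m/C}$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (ii) is Proposition \ref{prop:upperface}. For (i), choose $C$ with $L^C\ge2s$ and $mL^C\ge\lambda$. By Proposition \ref{prop:alg} with $V=[N]$, it is likely that $[N]$ is locked, which means $\Y=\{x^1,\dots,x^m\}$. By Proposition \ref{prop:gram} with $\K=\A$, it is likely that the vectors $(e_A(x^j))_{A\in\A}$ are linearly independent. Then the $f_\A(x^j)$ are affinely independent.
\end{proof}

\begin{cor}
Under the assumption of (i), the polytope $\FA$ has at least $(1-1/N)\binom{2^N}{m}$ simplex faces of dimension $m-1$. For all but a fraction $1/N$ of the $m$-subsets of $\X$, every distribution on the subset lies in the closure of $\mathcal{E}_\A$ and is determined by its $\A$-marginals.
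\end{cor}

The first step of the algorithm needs no connectivity. This gives the second threshold for every model of bounded order.

\begin{thm}\label{thm:mle}
For every $k\ge2$ there is a constant $C$ such that the following holds for all $N\ge C$, all hypergraphs $\A$ on $[N]$ of order at most $k$, and $m\ge1$ independent uniform observations.
\begin{enumerate}[(i)]
\item If $m\le d^*(\A)/L^C$, then the maximum likelihood estimate in $\mathcal{E}_\A$ exists with probability at most $1/N$.
\item If $m\ge C(d^*(\A)+L)$, then it exists with probability at least $1-1/N$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (ii) is Proposition \ref{prop:uppermle}. For (i), choose $V$ with $d(\A_V)\ge\lambda$. Propositions \ref{prop:dense}(i) and \ref{prop:lock} give a set of at least $\Lambda$ variables that is likely to be locked. The elements of $\Y$ then have at most $m<2^\Lambda$ restrictions to this set, so $\Y\ne\X$.
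\end{proof}

\begin{exmp}
Let $\A$ consist of the non-empty sets of at most $k$ variables that lie in an interval of $r$ consecutive variables, where $4L^C\le r\le N$. For $r=N$ this is the $k$-interaction model. Both $d(\A)$ and $d^*(\A)$ have order $r^{k-1}$.

For a separation with $|S|\le L^C$, some interval of length $r$ meets both sides. It contains at least $r/2$ pairs of variables from different sides. Each pair lies in $\binom{r-2}{k-2}$ subsets of the interval of size $k$, and each such subset contains fewer than $k^2$ pairs. So the number of crossing members is at least a constant times $r^{k-1}$. Both thresholds therefore equal the distance of the code, up to a power of $\log N$. For small $r$ this hypergraph is a long chain, far from being an expander.
\end{exmp}

\begin{rem}[Cut polytopes]
If $\A$ consists of the vertices and edges of a graph, then $\FA$ is the cut polytope of the cone over the graph \cite{KWA}. Deleting $r$ vertices from an $(r+n)$-connected graph leaves an $n$-edge-connected graph. So for every graph on $N\ge C$ vertices with vertex connectivity at least $2mL^C$, all but a fraction $1/N$ of the sets of $m$ cuts span a simplex face of this polytope.
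\end{rem}

We conclude with the limits of these results. The exponent $C$ is large and depends on $k$, and we do not know the correct logarithmic factors. In particular, Theorem \ref{thm:face} does not decide the case in which the only sparsely crossed separations have separators of size between $\log_2(m/2)$ and $L^C$. The proofs use that the order is bounded and that the sample is uniform. Models of growing order, and samples from a strongly dependent distribution in $\mathcal{E}_\A$, are not covered.

\end{document}
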